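\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbf V}
\newcommand{\VH}{\mathbf V_{\textup{HS-S}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\id}{\mathrm{id}}

\title{Short Uniqueness Proofs for Strategic Values\\ in Multi-Player Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen et al.\ extend the Harsanyi--Shapley (HS) value to discounted stochastic games in two ways, HS-S and Coco-S, and state a uniqueness theorem for each. We give a short, self-contained uniqueness proof for each value.
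For HS-S, we realize arbitrary threat powers by a game in which only one player moves, which removes the anti-unanimity games from the axiomatic argument.
That theorem needs one correction: the balanced-threats axiom must be imposed state by state, and we show that the theorem is false with the axiom as printed.
For Coco-S, we prove the full theorem from the contraction principle, without degree theory or Brouwer's theorem, and we extend its two-state case from three players to any number.
A game with three players and six states shows that Coco-S is not unique in general.
\end{abstract}

\section{Introduction}

Players who can make side payments have reason to maximize their total reward, provided they agree on how to divide it. In a one-shot game, the Harsanyi--Shapley (HS) value proposes a division: each player receives an average of the advantages that the coalitions containing her can secure over their complements \citep{Harsanyi,KN21}.

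\citet{Chen} carry this rule over to stochastic games in two ways. The HS-S value averages advantages secured over the whole future. The Coco-S value applies the one-shot rule at every state, with itself as the continuation payoff. Their main results are that HS-S is the only value satisfying six axioms (their Theorem~3.1), and that the Coco-S equation has exactly one solution in three classes of games (their Theorem~3.2).

Each proof has one main obstacle. For HS-S, one must cancel the threats of a game by adding a second game, and negating the rewards does not achieve this. For Coco-S, the operator need be neither differentiable nor a contraction. We overcome each obstacle with a single short lemma.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Axiomatic uniqueness of HS-S.}
An explicit game with one active player has any prescribed threat powers (Lemma~\ref{lem:one}). We never need to find its value from the axioms. The anti-unanimity games, the computation of their threats and values, and the decomposition into a direct sum all drop out of the proof (Theorem~\ref{thm:hss}).

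\item \textbf{Existence and uniqueness of Coco-S.}
We deform the identity into the Coco-S equation in finitely many steps, each solved by the contraction principle (Lemma~\ref{lem:cont}). This gives existence and uniqueness together, without an invariant polyhedron, a priori bounds or local indices. It covers all three cases of Chen et al., and also two-state games with any number of players (Theorem~\ref{thm:coco}).

\item \textbf{Limits of the two theorems.}
Theorem~\ref{thm:hss} imposes weak balanced threats at each state separately, which is what the argument of Chen et al.\ requires. Their printed axiom is weaker, and with it the characterization is false for every $n\ge2$ (Proposition~\ref{prop:global}). Their conjecture that every game satisfies the spectral condition is also false (Proposition~\ref{prop:six}). The proofs of the two theorems do not use these counterexamples.
\end{enumerate}

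\subsection{Related Work}

\paragraph{Axioms for the HS value.}
\citet{KN18,KN21} axiomatized the value of games of threats and of normal-form games, and Chen et al.\ follow their method. We keep several of their ingredients: the random-order formula, the inequality behind individual rationality, the cancellation of threats by a second game, and the unanimity games, which go back to \citet{ShV}. Our contribution is the cancelling game and the shorter argument that it permits. Using coalitions as actions recalls the realization of characteristic functions by \citet{vNM}, in which every player names a coalition.

\paragraph{Side payments in stochastic games.}
For two players the HS value is the Coco value of \citet{Kalai}, which \citet{Sodomka} extended to stochastic games. \citet{KN15} define a cooperative solution for $n$-player stochastic games. The quadratic identity that we use for two-state games is related to the least-squares description of the Shapley value by \citet{Charnes}.

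\paragraph{Spectral conditions for invertibility.}
\citet{Kellogg} deduced uniqueness of fixed points of smooth maps from an eigenvalue condition. The closest result to Lemma~\ref{lem:cont} is Theorem~1 of \citet{KO} on Sobolev maps, which implies the lemma in dimension at least two. They too deform the map by multiples of the identity, using an idea of \citet{KS}. Their proof relies on Reshetnyak's theorem, topological degree and John's inversion theorem. We use none of these results: for Lipschitz maps, the classical method of continuity suffices.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:values} defines the two values and states the results. Appendices~\ref{apx:hss} and~\ref{apx:coco} prove the two theorems and can be read independently. Appendix~\ref{apx:ex} contains the counterexamples.

\section{Problem Setting and Preliminaries}\label{sec:prelim}

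Fix players $N=\{1,\dots,n\}$ and a discount factor $\gamma\in[0,1)$. For $I\subseteq N$ and $z\in\R^n$, write $\bar I=N\setminus I$ and
\[
z^I=\sum_{i\in I}z_i-\sum_{i\notin I}z_i .
\]
In particular, $z^N$ is the sum of the coordinates. The notation applies pointwise to $\R^n$-valued functions.

\subsection{Stochastic Games}

A game $G$ has a set $X$ of $m<\infty$ states, finite action sets $A_i$, transition probabilities $P(x,\mathbf a,y)$ and rewards $\mathbf R(x,\mathbf a,y)\in\R^n$. Given a scalar reward $r$, consider the zero-sum game in which $I$, acting as one player, maximizes the expected discounted sum of $r$, while $\bar I$ minimizes it. An empty side has a single action. By \citet{ShS}, this game has a value $\val_I(r)\in\R^X$, the unique solution of its maxmin Bellman equation, and each side has a stationary mixed strategy that guarantees the value from every state. The \emph{threat powers} and \emph{security levels} of $G$ are
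\[
[\delta G](I,x)=\val_I(\mathbf R^I)(x),\qquad \mathcal V_i(x)=\val_{\{i\}}(R_i)(x).
\]

In the \emph{sum} $G'\oplus G''$, states and actions are pairs, the two components move independently, and rewards add. Each side can use its optimal strategy in each component, so
\begin{equation}\label{eq:add}
\val_I(r'+r'')(x',x'')=\val_I(r')(x')+\val_I(r'')(x'').
\end{equation}

\subsection{Games of Threats and the HS Value}

A \emph{game of threats} is a function $d:2^N\to\R$ with $d(\bar I)=-d(I)$. Each $[\delta G](\cdot,x)$ is one, since $\mathbf R^{\bar I}=-\mathbf R^I$. The HS formula is the linear map
\[
\Phi_i(d)=\sum_{I\ni i}c_I\,d(I),\qquad c_I=\frac1n\binom{n-1}{|I|-1}^{-1}.
\]
Let $B_i$ be the set of predecessors of $i$ in a uniformly random order of $N$. Each of $B_i\cup\{i\}$ and $N\setminus B_i$ equals a given $I\ni i$ with probability $c_I$. Hence
\begin{equation}\label{eq:order}
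\Phi_i(d)=\tfrac12\,\mathbb E\bigl[d(B_i\cup\{i\})-d(B_i)\bigr].
\end{equation}
These differences telescope when summed over $i$, and they equal $2z_i$ when $d(I)=z^I$. Therefore
\begin{equation}\label{eq:phi}
\sum_{i\in N}\Phi_i(d)=d(N),\qquad \Phi(I\mapsto z^I)=z .
\end{equation}

\section{Uniqueness of Strategic Values}\label{sec:values}

\subsection{HS-S: Characterization by Axioms}

\begin{definition}[HS-S value]
$\VH(x)=\Phi\bigl([\delta G](\cdot,x)\bigr)$ for $x\in X$.
\end{definition}

\paragraph{Axioms.}
Let $\zeta$ assign to each game $G$ a function $\zeta G:X\to\R^n$.
\begin{itemize}
\item \emph{Efficiency:} $\sum_i\zeta_iG(x)=[\delta G](N,x)$.
\item \emph{Symmetry:} $\zeta_iG=\zeta_jG$ if $A_i=A_j$, $R_i=R_j$, and exchanging the actions of $i$ and $j$ changes neither $\mathbf R$ nor $P$.
\item \emph{Null player:} $\zeta_iG=0$ if $R_i=0$ and neither $\mathbf R$ nor $P$ depends on the action of $i$.
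\item \emph{Additivity:} $\zeta(G'\oplus G'')(x',x'')=\zeta G'(x')+\zeta G''(x'')$.
\item \emph{Weak balanced threats (statewise):} at any state $x$ where $[\delta G](I,x)=0$ for all $\emptyset\ne I\subsetneq N$, the coordinates of $\zeta G(x)$ are equal.
\item \emph{Individual rationality:} $\zeta_iG\ge\mathcal V_i$.
\end{itemize}

\begin{theorem}[Characterization of HS-S]\label{thm:hss}
HS-S satisfies all six axioms, and it is the only mapping that satisfies the first five.
\end{theorem}

The proof is in Appendix~\ref{apx:hss}. The axioms are those of Chen et al., with one exception. They print a \emph{global} form of weak balanced threats, which demands equal values only when the proper threats vanish at all states at once.

Their proof (Appendix~C.3 of their paper) applies this axiom to $U\oplus G$, where $\delta U=-\delta G$. However, that sum has state space $X\times X$, and its threats are only guaranteed to vanish on the diagonal. The step therefore needs the statewise form. No other argument can close the gap.

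\begin{proposition}[The global axiom is too weak]\label{prop:global}
For every $n\ge2$ and $\gamma\in[0,1)$, some mapping other than HS-S satisfies the global form of weak balanced threats and the other five axioms.
\end{proposition}

\subsection{Coco-S: Uniqueness of the Fixed Point}

For $\V:X\to\R^n$, let $\tau_{I,x}(\V)$ be the mixed value of the matrix game in which $I$ maximizes, and $\bar I$ minimizes,
\[
\sum_{y\in X}P(x,\mathbf a,y)\bigl[\mathbf R(x,\mathbf a,y)+\gamma\V(y)\bigr]^I .
\]

\begin{definition}[Coco-S values]
The Coco-S operator on $\R^{n\times m}$ is $[\tilde T(\V)](x)=\Phi\bigl(\tau_{\cdot,x}(\V)\bigr)$. Its fixed points are the \emph{Coco-S values}.
\end{definition}

Chen et al.\ write the Jacobian as $D\tilde T=\gamma M$. The matrix $M$ is the identity on state-independent vectors, and their \emph{uniform spectral condition} requires its remaining eigenvalues to have modulus at most $1$ at every $\V$. We use only the following consequence, where $\rho$ is the spectral radius (see also Remark~\ref{rem:saddle}):
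\begin{equation}\label{eq:spec}
\rho\bigl(D\tilde T(\V)\bigr)\le\gamma\quad\text{for almost every }\V .
\end{equation}

\begin{theorem}[Existence and uniqueness of Coco-S]\label{thm:coco}
The operator $\tilde T$ has exactly one fixed point in each of the following cases:
\begin{enumerate}
\item[\textup{(i)}] there are two players and any number of states;
\item[\textup{(ii)}] there are two states and any number of players;
\item[\textup{(iii)}] condition~\eqref{eq:spec} holds.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apx:coco}. Chen et al.\ state (ii) for three players. Their degree argument treats $\tilde T$ as piecewise affine, which mixed values need not be: the matrix game $\operatorname{diag}(t,1)$ has value $t/(1+t)$ for $t>0$. Our proof needs only Lipschitz continuity.

They also conjecture that the spectral condition always holds. In view of (iii), the next result refutes this.

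\begin{proposition}[Coco-S need not be unique]\label{prop:six}
There is a game with three players and six states that has a continuum of Coco-S values.
\end{proposition}

\section{Conclusion and Future Work}

The characterization of HS-S reduces to Shapley's unanimity argument once a single player can produce any threats. Uniqueness of Coco-S reduces to the contraction principle once the inverse Jacobians are uniformly bounded. We leave open the least number of states at which Coco-S can fail to be unique; it lies between three and six.

\appendix

\section{Axioms and Uniqueness of HS-S}\label{apx:hss}

This appendix proves Theorem~\ref{thm:hss}.

\subsection{HS-S Satisfies the Axioms}

Fix $G$ and $x$, and put $d=[\delta G](\cdot,x)$. Efficiency follows from~\eqref{eq:phi}, and additivity from~\eqref{eq:add}. If $i$ and $j$ are as in the symmetry axiom, exchanging them preserves $d$, so $\Phi_i(d)=\Phi_j(d)$. Moving a null player $i$ to the other side does not change a coalition's zero-sum game, so $\Phi_i(d)=0$ by~\eqref{eq:order}. If the proper threats vanish at $x$, every player receives $d(N)/n$.

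For individual rationality, let $i\notin I$ and $I'=I\cup\{i\}$. The sets $I$, $\{i\}$ and $N\setminus I'$ partition $N$. Let them use their optimal strategies from the games defining $d(I)$, $\mathcal V_i$ and $d(I')$, respectively, and let $z$ be the resulting vector of expected discounted rewards from $x$. Then $z^I\ge d(I)$, $z_i\ge\mathcal V_i(x)$ and $z^{I'}\le d(I')$. Hence
\begin{equation}\label{eq:ir}
d(I\cup\{i\})-d(I)\ \ge\ z^{I'}-z^I\ =\ 2z_i\ \ge\ 2\mathcal V_i(x),
\end{equation}
and~\eqref{eq:order} gives $\Phi_i(d)\ge\mathcal V_i(x)$.

\subsection{Uniqueness via a Game with One Active Player}

We omit the state from the notation for one-state games.

\begin{lemma}[One player can produce any threats]\label{lem:one}
Every game of threats $d$ is the threat power of a one-state game $G_d$.
\end{lemma}

\begin{proof}
Fix $L\ge\max_I|d(I)|$. Player~1 names a coalition $S\ni1$, and every other player has a single action. The reward vector is $(1-\gamma)\,r(S)$, where
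\[
r_1(S)=d(S)-(n-1)L,\qquad
r_j(S)=\begin{cases}L,&j\in S\setminus\{1\},\\-L,&j\notin S.\end{cases}
\]
Let $I\ni1$. A player $j\ne1$ contributes $-L$ to $r(S)^I$ if $j$ lies in the symmetric difference $I\triangle S$, and $L$ otherwise. Thus
\begin{equation}\label{eq:one}
r(S)^I=d(S)-2L\,|I\triangle S|.
\end{equation}
This equals $d(I)$ for $S=I$, and it is at most $-L\le d(I)$ for $S\ne I$. Since $I$ chooses $S$, its threat power is $d(I)$. Taking complements handles the coalitions without player~1.
\end{proof}

\begin{proof}[Proof of uniqueness]
Let $\zeta$ satisfy the first five axioms, and put $\eta=\zeta-\VH$. Then $\eta$ is additive. By efficiency and weak balanced threats, it vanishes at any state where all threats vanish. If $d=[\delta G](\cdot,x)$, then $x$ is such a state of $G\oplus G_{-d}$. Hence
\begin{equation}\label{eq:theta}
\eta G(x)=\theta\bigl([\delta G](\cdot,x)\bigr),\qquad\text{where }\theta(d):=-\eta G_{-d}.
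\end{equation}
Applying~\eqref{eq:theta} to $G_d$, $G_{d'}$ and $G_d\oplus G_{d'}$ gives $\theta(d+d')=\theta(d)+\theta(d')$. It remains to show that $\theta=0$.

Let $\emptyset\ne S\subseteq N$ and $\alpha\ge0$. Consider the one-state game in which everyone votes yes or no. If all members of $S$ vote yes, they share $(1-\gamma)\alpha$ equally; all other rewards are zero. When $S$ is split between $I$ and $\bar I$, either side can force zero rewards. So the threat power is $\alpha u_S$, where
\[
u_S(I)=\mathbf 1[S\subseteq I]-\mathbf 1[S\subseteq\bar I].
\]
Efficiency, symmetry and the null-player axiom force the value $\alpha/|S|$ on $S$ and $0$ elsewhere, for both $\zeta$ and HS-S. Thus $\theta(\alpha u_S)=0$ for $\alpha\ge0$, and then for all real $\alpha$ because $\theta(-d)=-\theta(d)$.

Finally, given $d$, define numbers $\alpha_S$ recursively by $\sum_{S\subseteq I}\alpha_S=d(I)/2$ for all $I\subseteq N$. Then
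\[
d(I)=\tfrac12\bigl(d(I)-d(\bar I)\bigr)=\sum_{S\ne\emptyset}\alpha_Su_S(I),
\]
so $\theta(d)=0$.
\end{proof}

\begin{rem}
Under the global axiom, \eqref{eq:theta} still holds for every game whose proper threats do not depend on the state. The same proof then gives $\zeta=\VH$ on those games, which include all normal-form games.
\end{rem}

\section{Existence and Uniqueness of Coco-S Fixed Points}\label{apx:coco}

This appendix proves Theorem~\ref{thm:coco}. We use three standard facts about a Lipschitz map $g$ on $\R^k$ \citep{EG}. It is differentiable almost everywhere (Rademacher's theorem). If its values lie in $\R^k$, it sends null sets to null sets. If $\|Dg\|\le C$ almost everywhere, it is $C$-Lipschitz, as one sees by mollifying. Unmarked norms are Euclidean norms and the associated operator norms.

\subsection{A Continuation Lemma}

\begin{lemma}[Continuation]\label{lem:cont}
Let $\mathcal K$ be a compact set of real $k\times k$ matrices, none of which has an eigenvalue in $[1,\infty)$. If $f:\R^k\to\R^k$ is Lipschitz and $Df\in\mathcal K$ almost everywhere, then $f$ has exactly one fixed point.
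\end{lemma}

\begin{proof}
Let $\Lambda>0$ be a Lipschitz constant for $f$. By compactness,
\[
C=\max\bigl\{\|(\id-tJ)^{-1}\|:\ t\in[0,1],\ J\in\mathcal K\bigr\}
\]
is finite, and $C\ge1$. Call $t\in[0,1]$ \emph{good} if $F_t=\id-tf$ is a bijection with a $C$-Lipschitz inverse. Clearly $0$ is good. We show that if $s$ is good, then so is every $t\in[0,1]$ with $|t-s|\le1/(2C\Lambda)$.

The equation $F_t(v)=y$ is equivalent to
\[
v=F_s^{-1}\bigl(y+(t-s)f(v)\bigr).
\]
The right side is $\frac12$-Lipschitz in $v$ and $C$-Lipschitz in $y$. By the contraction principle there is exactly one solution $v=g(y)$, and $g=F_t^{-1}$ is $2C$-Lipschitz.

We now improve $2C$ to $C$. Let $E$ be the null set on which $Df$ does not exist or is not in $\mathcal K$. Almost every $y$ lies outside $F_t(E)$ and is a point of differentiability of $g$. For such $y$ we have $g(y)\notin E$, and differentiating $F_t\circ g=\id$ gives
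\[
Dg(y)=\bigl(\id-t\,Df(g(y))\bigr)^{-1}.
\]
Thus $\|Dg\|\le C$ almost everywhere, and $t$ is good.

After finitely many steps, $1$ is good. In particular, $\id-f$ has exactly one zero.
\end{proof}

\subsection{Application to the Coco-S Operator}

\begin{proof}[Proof of Theorem~\ref{thm:coco}]
Replacing $\V$ by $\V+h$ adds an average of the numbers $\gamma h^I(y)$ to each entry of the matrix game defining $\tau_{I,x}$. So $\tau_{I,x}$ changes by an amount between $\gamma\min_yh^I(y)$ and $\gamma\max_yh^I(y)$. In particular, all the $\tau_{I,x}$ and $\tilde T$ are Lipschitz. At almost every $\V$ all the $\tau_{I,x}$ are differentiable, and there $J=D\tilde T(\V)$ has the form
\begin{equation}\label{eq:J}
(Jh)(x)=\Phi\bigl(\ell_{\cdot,x}(h)\bigr),\qquad
\gamma\min_yh^I(y)\le\ell_{I,x}(h)\le\gamma\max_yh^I(y)\quad\text{for all }h,
\end{equation}
with linear functionals $\ell_{I,x}=-\ell_{\bar I,x}$. Such families of functionals form a closed and bounded set, so the maps $J$ of the form~\eqref{eq:J} form a compact set $\mathcal K$.

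In case (iii), apply Lemma~\ref{lem:cont} to the compact set $\{J\in\mathcal K:\rho(J)\le\gamma\}$.

In cases (i) and (ii) we apply it to $\mathcal K$ itself. Let $J\in\mathcal K$ and $Jh=\lambda h$, with $h$ real and $\lambda\ge1$. We must show that $h=0$. Summing over the players and using~\eqref{eq:phi} gives $\lambda h^N(x)=\ell_{N,x}(h)$, so $\lambda\|h^N\|_\infty\le\gamma\|h^N\|_\infty$. Hence $h^N=0$, $\ell_{N,x}(h)=0$ and $h^I=2\sum_{i\in I}h_i$.

\medskip\noindent\textbf{Case (i): two players.}
Here $\lambda h_i(x)=\frac12\ell_{\{i\},x}(h)$ and $h^{\{i\}}=2h_i$. So $\lambda\|h_i\|_\infty\le\gamma\|h_i\|_\infty$, and $h=0$.

\medskip\noindent\textbf{Case (ii): two states.}
Put $z=h(x_1)-h(x_2)$ and $d(I)=\ell_{I,x_1}(h)-\ell_{I,x_2}(h)$. By~\eqref{eq:J}, $\lambda z=\Phi(d)$ and $|d(I)|\le\gamma|z^I|$. Since $\sum_{i\in I}z_i=z^I/2$, the definition of $\Phi$ and~\eqref{eq:phi} give
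\[
\lambda\|z\|^2=\langle z,\Phi(d)\rangle
=\frac12\sum_{I\ne\emptyset}c_I\,z^Id(I)
\le\frac\gamma2\sum_{I\ne\emptyset}c_I\,(z^I)^2
=\gamma\,\langle z,\Phi(I\mapsto z^I)\rangle=\gamma\|z\|^2 .
\]
So $z=0$, and $h$ does not depend on the state. Then $\ell_{I,x}(h)=\gamma h^I$ by~\eqref{eq:J}, so $\lambda h=\gamma h$ by~\eqref{eq:phi}. Hence $h=0$.
\end{proof}

\begin{rem}[Choice of saddle points]\label{rem:saddle}
Chen et al.\ compute $\gamma M$ by differentiating each matrix game with a saddle point held fixed. For almost every $\V$ this gives $D\tilde T(\V)$ whichever saddle points are chosen, so their condition implies~\eqref{eq:spec} under any convention.

Indeed, along a line parallel to a coordinate axis, $\tau_{I,x}$ is the value $v(t)$ of a matrix game $W_0+tW$. For any choice of saddle points $(p_t,q_t)$,
\[
(s-t)\,p_t^\top Wq_s\le v(s)-v(t)\le(s-t)\,p_s^\top Wq_t .
\]
All but countably many of the points $(t,p_t,q_t)$ are limits of others, and at those points $v'(t)=p_t^\top Wq_t$ whenever $v'(t)$ exists. The set of $\V$ at which some saddle point violates this formula is Borel, because the extreme values of $p^\top Wq$ over saddle points are semicontinuous in $\V$. By Fubini's theorem it is null.
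\end{rem}

\section{Counterexamples}\label{apx:ex}

Write $e_1,\dots,e_n$ for the standard basis of $\R^n$.

\subsection{A Second Value under the Global Axiom}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Write $\V=\VH$. We add to $\V$ a transfer from player~1 to player~2. It will be additive, affordable for player~1, and zero whenever an axiom demands zero or equal values.

\medskip\noindent\textbf{Construction.}
For $\lambda\ge0$, define a function on $X$ by
\[
w_\lambda=\val_{\{1\}}(R_1-\lambda\mathbf R^N)+\lambda\,[\delta G](N,\cdot).
\]
It is nondecreasing in $\lambda$, since no strategy profile has expected discounted total reward above $[\delta G](N,\cdot)$. Also $w_0=\mathcal V_1$ and $2w_{1/2}=[\delta G](\{1\},\cdot)-[\delta G](\emptyset,\cdot)$. Put $f=w_{1/4}-w_0$ and $s=w_{1/2}-w_0$. As $B_1=\emptyset$ with probability $1/n$, \eqref{eq:order} and~\eqref{eq:ir} give
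\begin{equation}\label{eq:slack}
0\le f\le s\le n(V_1-\mathcal V_1).
\end{equation}
Let $Y\subseteq X$ be the set on which $(s,\,V_1-f,\,V_2-2f,\,\dots,\,V_n-nf)$ is lexicographically smallest. Define
\[
\kappa(G)=\max_Yf-\min_Yf,\qquad \zeta G(x)=\V(x)+\frac{\kappa(G)}{n}\,(e_2-e_1).
\]

\noindent\textbf{The axioms hold.}
Efficiency is clear. By~\eqref{eq:add}, the functions $f$, $s$ and $\V$ add under $\oplus$. So the set $Y$ of a sum is the product of the sets $Y$ of its components, and $\kappa$ and $\zeta$ are additive. Individual rationality follows from~\eqref{eq:slack}, because $0\le\kappa\le\max_Yf\le\min_Xs$.

Suppose that $G$ meets the hypothesis of symmetry, null player or global weak balanced threats. Since HS-S satisfies these axioms, either $V_i\equiv0$ for some $i$, or $V_i\equiv V_j$ for some $i\ne j$. Each $V_i-if$ is constant on $Y$, so in both cases $f$ is constant on $Y$. Thus $\zeta G=\V$, and the axiom holds.

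\medskip\noindent\textbf{The mapping is not HS-S.}
Take two absorbing states $b\in\{2,4\}$. Only player~2 has a choice, between the reward vectors $(1-\gamma)(e_1-e_2)$ and $-(1-\gamma)\,b\,e_2$. Then $w_\lambda(b)=\min\{1,\lambda b\}$, so $s\equiv1$, $f(2)=\frac12$ and $f(4)=1$.

Now add a vector $(1-\gamma)z(b)$ to both rewards at $b$. This adds $z(b)$ to $\V(b)$ and $z_1(b)$ to every $w_\lambda(b)$, so $f$ and $s$ do not change. Choose $z$ so that $V_i=if$ for all $i$. Then $Y=X$ and $\kappa=\frac12$.
\end{proof}

\subsection{A 3-Player Game with Many Coco-S Values}

\begin{proof}[Proof of Proposition~\ref{prop:six}]
Let $n=3$ and $\gamma=\frac34$. The states are the pairs $(\sigma,k)\in\{\pm1\}\times N$. At each state, player~1 names a coalition $S\ni1$, and the reward is the vector $r(S)$ from Lemma~\ref{lem:one} with $d=0$ and $L=1$. If $S=N$, the state does not change. Otherwise exactly one of $S$ and $\bar S$ is a singleton $\{j\}$. The state $(\sigma,k)$ then stays fixed if $j=k$, and moves to $(-\sigma,j)$ if $j\ne k$.

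For $|\varepsilon|\le\frac13$, let $V_k(\sigma,k)=2\sigma\varepsilon$ and $V_j(\sigma,k)=-\sigma\varepsilon$ for $j\ne k$. Then $\V^N=0$ and $|\gamma\V^I|\le1$. By~\eqref{eq:one}, a coalition $I\ni1$ loses at least $2$ in immediate payoff by naming $S\ne I$, so naming $I$ is optimal. At $x=(\sigma,k)$ this gives
\[
\tau_{N,x}(\V)=0,\qquad \tau_{\{k\},x}(\V)=3\sigma\varepsilon,\qquad \tau_{\{j\},x}(\V)=-3\sigma\varepsilon\quad(j\ne k).
\]
For three players and $d(N)=0$, the HS formula reads $\Phi_i(d)=\frac13d(\{i\})-\frac16\sum_{j\ne i}d(\{j\})$. It returns $2\sigma\varepsilon$ for $i=k$ and $-\sigma\varepsilon$ otherwise. Hence $\tilde T(\V)=\V$ for every $|\varepsilon|\le\frac13$.
\end{proof}

\end{document}
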